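# EXACT SAMPLING LAWS FOR ATTENTION AND SELECTIVE STATE-SPACE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evaluating representative attention and selective state-space operators to $n$ bits on Gevrey-$s$ signals of length $T$ is known to take $\Theta(Tn^s)$ and $\Theta(n^s\min\{T,n\})$ deterministic point queries, respectively. We replace these orders by one asymptotic formula, with its exact constant, for deterministic, randomized, and quantum evaluators. The formula is uniform in the horizon and the decay rate. It covers uniform and nonuniform attention, exponential filters, a class of nonlinear selective systems of any state dimension, and a self-attention head with input-dependent logits. For an operator with memory length $\tau$, randomization is worth $\frac12\log_2\tau$ accuracy bits to leading order, and quantum access is worth $\log_2\tau$ bits. The fixed stable systems covered by the formula therefore admit no quantum speedup, even by a constant factor. For attention, we obtain the order of the randomized and quantum costs at every horizon, including on analytic inputs.

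## 1 INTRODUCTION

A sequence model acting on a continuous signal has to be evaluated from finitely many samples. How many are needed depends on the smoothness of the signal and on how quickly the model forgets. It might also depend on whether the model is linear, and on whether the samples are taken deterministically, at random, or in superposition. We determine the effect of each of these factors.

Our starting point is the main theorem of Anonymous (2026, Theorem 3.1). It gives deterministic query costs $\Theta(Tn^s)$ for two attention operators and $\Theta(n^s\min\{T,n\})$ for a linear and a selective state-space model (SSM). The constants are undetermined. The randomized lower bound in that paper (Theorem 3.4) concerns uniform attention only, and requires $s>1$, a sufficiently large derivative scale $R$, and $T\ge4^n$.

Analytic inputs with $s=R=1$ illustrate what happens outside that range. At horizon $T=2^{n/2}$, we show that uniform attention needs asymptotically $Tn\log2/(2\pi)$ deterministic queries. A randomized evaluator needs three quarters of this number, and a quantum evaluator needs half. On the same horizon, the selective system $h'=-(1+x^2)h+x$ needs asymptotically $(n\log2)^2/(4\pi)$ queries in all three models. So does the linear system $h'=-h+x$.

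These questions belong to information-based complexity (Traub et al., 1988). Optimal deterministic quadrature of analytic functions is studied on an interval by Bakhvalov (1967), and on the line by Sugihara (1997) and Goda et al. (2024). Kawamura et al. (2012) analyze bit costs on Gevrey classes. Under finite smoothness, randomized and quantum algorithms with $q$ queries gain factors $q^{-1/2}$ and $q^{-1}$ in the error (Novak, 2001; Heinrich & Novak, 2001). Those lower bounds use disjoint bumps to embed a mean-estimation problem (Nayak & Wu, 1999), and analytic classes contain no bumps. Sums of squares provide a deterministic substitute (Hinrichs et al., 2020; Anonymous, 2026), while finite-dimensional subspaces give Monte Carlo lower bounds (Kunsch, 2016). Our quantum argument tracks the matrix rank of Fourier frequencies, as do Childs (2026) and Augustino et al. (2026). Their passage from amplitudes to probabilities doubles the rank. We need to avoid that loss to obtain an exact constant.

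We prove three results:

1. **An exact law in three query models.** One integral gives the leading term of the cost, uniformly in the horizon and the decay rate (Theorem 3.1). For analytic inputs on a fixed horizon, the constant is instead given by a conformal modulus.
2. **Every horizon for attention.** The randomized cost is $\Theta(\min\{4^n,T\log^s(2+4^n/T)\})$. The quantum cost is the same expression with $2^n$ in place of $4^n$ (Corollary 3.2).
3. **No leading-order cost for selectivity.** The upper bound holds for every exponentially stable selective system with entire coefficients. It is optimal under a condition on the linear response (Theorem 4.1). The law also extends to input-dependent attention logits (Proposition 4.2).

## 2 MEMORY ENVELOPES AND THE EVALUATION MODEL

Fix real $s,R\ge1$. For an integer horizon $T\ge1$, the input class is
$$\mathcal G=\{x\in C^\infty([0,T]):\ \|x^{(k)}\|_\infty\le R^k(k!)^s\text{ for all }k\ge0\}.$$
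The target error is $\varepsilon=2^{-n}$, and $L=\log(1/\varepsilon)=n\log2$.

### 2.1 Point access and operators

**Three query models.** A query $(t,p)$ with dyadic $t$ returns a dyadic number $\psi_x(t,p)$ within $2^{-p}$ of $x(t)$. A quantum query XORs a fixed-length encoding of this answer into a register, in superposition over finitely many pairs $(t,p)$.

Let $Q^\beta_{\mathsf F}(T,n)$ be the least worst-case number of queries that gives $(\mathsf Fx)(T)$ within $\varepsilon$, for every $x\in\mathcal G$ and every valid $\psi_x$. The index specifies the model:
$$\beta=0\ \text{(deterministic)},\qquad\beta=\tfrac12\ \text{(randomized)},\qquad\beta=1\ \text{(quantum)}.$$
Algorithms are measurable and may be adaptive. For $\beta>0$ they must succeed with probability at least $3/4$. Inputs are $R$-Lipschitz, so one query approximates $x$ at any real node to any chosen accuracy.

The lower bounds allow stronger oracles. Classical queries may return $x(t)$ exactly. A quantum query may be any unitary $\bigoplus_tU_t(x(t))$, with finitely many $t$ and measurable maps $U_t$.

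**Operators.** The operators of Anonymous (2026) are
$$(\mathsf Ux)(T)=\frac1T\int_0^Tx(u)\,du,\qquad(\mathsf A_*x)(T)=\frac{\int_0^Te^{z(T)z(u)}x(u)\,du}{\int_0^Te^{z(T)z(u)}\,du},\quad z(u)=1+\tfrac12\sin u,$$
and the states $\mathsf S_0,\mathsf S_{\rm sel},\mathsf S_\gamma$ of the systems
$$h'=-h+x,\qquad h'=-(1+x^2)h+x,\qquad h'=-\gamma h+\gamma x,$$
each started at $h(0)=0$.

### 2.2 Regular families

The class $\mathcal G$ is invariant under time reversal. Except in differential equations, we now write signals as functions of the lag $v=T-u$, and we write $F(x)$ for the endpoint output. For a decay rate $\gamma\in[0,1]$, with $1/0=\infty$, define the *memory length* and *memory envelope*
$$\tau=\min\{T,1/\gamma\},\qquad w(v)=\tau^{-1}e^{-\gamma v}.$$
Then $\int_0^Tw\le1$. We measure smoothness pointwise by
$$[f]_\rho(v)=\sup_{k\ge0}\frac{\|f^{(k)}(v)\|}{\rho^k(k!)^s}.$$

**Definition 2.1 (Regular family).** A family of functionals $F$, each with its own $T$ and $\gamma$, is *regular* if the following hold with positive constants common to the family.

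- **(R1)** For all $x,y\in\mathcal G$, $F(x)-F(y)=\int_0^Tg_{x,y}(x-y)$, where $[g_{x,y}]_\rho\le C_\rho w$ for every $\rho>R$.
- **(R2)** There is a continuous $g\ge cw$ with $|F(x)-\int_0^Tgx|\le C\|x\|_\infty\int_0^Tw|x|$ on $\mathcal G$.
- **(R3)** Either $\tau$ is bounded over the family, or the family is *linear*: $F(x)=\int_0^Tgx$ and $g_{x,y}=g$.

## 3 EXACT QUERY LAWS: HISTORY, PRECISION, AND QUANTUM ACCESS

Define the effective precision, the bandwidth function, and the sample count
$$\Lambda=L-\beta\log\tau,\qquad\Omega(\lambda)=R\Big(\frac{\max\{\lambda,0\}}s\Big)^s,\qquad\mathcal N=\frac1{2\pi}\int_0^T\Omega(\Lambda-\gamma v)\,dv.$$
For $\Lambda\ge1$, the window $H=\min\{T,\Lambda/\gamma\}$ satisfies
$$\tau\le H\le\Lambda\tau,\qquad\mathcal N=\Theta(H\Lambda^s).\tag{1}$$

**Theorem 3.1 (Exact query law).** *Let $F$ range over a regular family, and let $\beta\in\{0,\frac12,1\}$.*

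*(i) For every $\eta>0$ there is $C_\eta$, common to the family, such that $\Lambda\ge C_\eta$ implies*
$$(1-\eta)\,\mathcal N\ \le\ Q_F^\beta(T,n)\ \le\ (1+\eta)\,\mathcal N+C_\eta\Lambda.$$
*Thus $Q_F^\beta\sim\mathcal N$ as $\Lambda\to\infty$, uniformly in $T$ and $\gamma$, when $s>1$. For $s=1$, this holds when also $T\to\infty$.*

*(ii) Let $s=1$ and fix $F$, and hence $T$. Put $\mathcal D=\{z\in\mathbb C:\operatorname{dist}(z,[0,T])<1/R\}$. Let $r_T>1$ be such that $\mathcal D\setminus[0,T]$ is conformally equivalent to $\{1<|z|<r_T\}$. Then, as $n\to\infty$,*
$$Q_F^\beta(T,n)\sim\frac L{2\log r_T}.$$

*(iii) Let $\beta>0$ and fix $\Lambda_0$. If $\Lambda\le\Lambda_0$ and $n$ is sufficiently large, then $Q_F^\beta(T,n)=\Theta_{\Lambda_0}(2^{n/\beta})$.*

*All upper bounds use $O(n)$ accuracy bits per query.*

A wave of amplitude $e^{-\lambda}$ and frequency at most $\Omega(\lambda)$ belongs to $\mathcal G$. At lag $v$, the smallest relevant amplitude is about $e^{-(\Lambda-\gamma v)}$. The optimal sampling density is therefore half the Nyquist rate of the waves that matter at that lag.

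For the upper bounds, we construct a positive quadrature rule with this density. If two inputs agree at its nodes, the integrand in (R1) vanishes there, so their outputs are close even when $F$ is nonlinear. For long memories, sampled corrections supply the remaining $\beta\log_2\tau$ bits (Appendix A).

For the lower bounds, we embed symmetric matrices of order nearly $\mathcal N$ into the input class. A point query becomes a rank-one functional, and the linearized output becomes a trace. The embedding uses only $\tau\operatorname{poly}(\Lambda)$ bounded parameters, which limits the gain from randomized or quantum access (Appendix B).

**Corollary 3.2 (Attention and state-space operators).** *The families in Table 1 are regular and have the listed sample counts. For $\beta\in\{\frac12,1\}$, all $T\ge1$, and sufficiently large $n$,*
$$Q^\beta_{\mathsf U},\ Q^\beta_{\mathsf A_*}=\Theta\Big(\min\big\{2^{n/\beta},\ T\log^s(2+2^{n/\beta}/T)\big\}\Big).$$

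Table 1: The leading term in Theorem 3.1(i), with $L=n\log2$.

| Operator | Rate | Sample count $\mathcal N$ |
|---|---|---|
| $\mathsf U,\ \mathsf A_*$ | $0$ | $\dfrac{RT}{2\pi s^s}(L-\beta\log T)^s$ |
| $\mathsf S_0,\ \mathsf S_{\rm sel}$ | $1$ | $\dfrac{R}{2\pi s^s(s+1)}\big(L^{s+1}-(L-T)_+^{s+1}\big)$ |
| $\mathsf S_\gamma$, with $0<\gamma\le1$ and $T\ge L/\gamma$ | $\gamma$ | $\dfrac{R}{2\pi s^s(s+1)\gamma}\big(L-\beta\log\frac1\gamma\big)^{s+1}$ |

The second row does not depend on $\beta$. This contrasts with parity, where quantum access halves the number of queries (Beals et al., 2001). It resembles summation modulo a large integer, where the saving in the algorithm of Meyer & Pommersheim (2011) is a vanishing fraction. The proof is in Appendix C.2.

## 4 INPUT-DEPENDENT OPERATORS

### 4.1 Selective dynamics: stability and linear response

Fix a system of any state dimension,
$$h'=A(x(t))h+b(x(t)),\qquad h(0)=0,\qquad F(x)=\mathbf c^\top h(T),$$
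where the entries of $A$ and $b$ are entire functions, real on the real axis. Let $\Phi_x$ be its transition matrix.

**Theorem 4.1 (Selective dynamics).** *Suppose that $\|\Phi_x(t,u)\|\le Ke^{-\gamma(t-u)}$ for all horizons, all $x\in\mathcal G$, and all $t\ge u$, where $0<\gamma\le1$. Then deterministic nonadaptive evaluators attain the upper bounds of Theorem 3.1(i) and (ii).*

*Suppose also that $b(0)=0$ and $\mathbf c^\top e^{vA(0)}b'(0)\ge ce^{-\gamma v}$ for some $c>0$ and all $v\ge0$. Then the family is regular, so these bounds are asymptotically exact in all three models.*

The proof, in Appendix C.1, shows that products, entire functions, and linear differential equations preserve the derivative scale $R$ up to an arbitrarily small loss.

### 4.2 Attention: logits that depend on the signal

The logits of $\mathsf A_*$ come from a known channel, so $\mathsf A_*$ is linear in $x$. The same law holds when queries, keys, and values all come from the input.

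**Proposition 4.2 (Self-attention).** *For fixed $\kappa\in\mathbb R$, parts (i) and (iii) of Theorem 3.1 hold with $\gamma=0$ for*
$$F(x)=\frac{\int_0^Te^{\kappa x(0)x(v)}x(v)\,dv}{\int_0^Te^{\kappa x(0)x(v)}\,dv},$$
*where $x(0)$ is the current value, at lag zero.*

The proof is in Appendix C.3.

## 5 CONCLUSION

For the operators studied here, the leading sampling cost is determined by the input class and the memory envelope. Input-dependent dynamics and logits leave it unchanged. Randomized and quantum access lower the effective precision by an amount logarithmic in the memory length.

Our results count queries. We do not claim polynomial bit time for the nonlinear SSM evaluator with the optimal constant. In the regime of Theorem 3.1(iii), we determine the order but not the constant.

## REPRODUCIBILITY STATEMENT

Appendices A and B prove the upper and lower bounds of Theorem 3.1. Appendix C proves the results for specific architectures.

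## A UPPER BOUNDS

In the appendices, $1/\delta\ge10$ is a fixed integer unless stated otherwise. For part (i), $\Lambda$ is large in terms of $\delta$, and $\delta$ is finally chosen in terms of $\eta$. Constants may depend on $s$, $R$, and the family. Dependence on $\delta$ is shown by a subscript.

### A.1 Derivative estimates and a positive quadrature rule

At a fixed point, put $f_k=\|f^{(k)}\|/(\rho^k(k!)^s)$ and $\langle f\rangle_\rho=\sum_kf_k$. Leibniz's rule gives
$$(fg)_k\le\sum_j\binom kj^{1-s}f_jg_{k-j}\le\sum_jf_jg_{k-j}.$$
Hence, for $\rho'<\rho$,
$$[fg]_\rho\le[f]_\rho\langle g\rangle_\rho,\qquad\langle fg\rangle_\rho\le\langle f\rangle_\rho\langle g\rangle_\rho,\qquad\langle f\rangle_\rho\le\frac{[f]_{\rho'}}{1-\rho'/\rho}.\tag{2}$$
Expanding in power series shows that, for every entire function $\Psi$ of two variables and every $\rho>R$,
$$\langle\Psi(x,y)\rangle_\rho\le C_{\Psi,\rho}\qquad(x,y\in\mathcal G).\tag{3}$$

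The next rule combines equispaced interior nodes with Gaussian end corrections, in the spirit of Alpert (1999). Its cutoff is the standard iterated convolution (Hörmander, 1983, Chapter 1).

**Lemma A.1.** *Let $\rho=(1+\delta)R$ and $\lambda\ge\lambda_0(\delta)$. On an interval $J$ of length $h$, there is a quadrature rule with at most $(1+3\delta)h\Omega(\lambda)/(2\pi)+C_\delta\lambda$ nodes and error at most $6he^{-\lambda}\sup_J[f]_\rho$. Its weights are nonnegative and sum to at most $7h$.*

*Proof.* Assume $J=[0,h]$ and $[f]_\rho\le1$. Put
$$k=2\lceil\lambda/(2s)\rceil,\qquad B=\rho(k!)^{s/k},\qquad h_0=\frac{2k}{\delta B}.$$
Since $(j!)^{1/j}$ increases, $|f^{(j)}|\le B^j$ for $j\le k$. Stirling's formula gives $e^sB\sim(1+\delta)\Omega(\lambda)$.

First consider any function whose $k$th derivative is bounded by $(2B)^k$. On a panel of length $l\le k/(2e^{s+1}B)$, the $k/2$-point Gauss rule has error at most $2l(2Bl)^k/k!\le2le^{-\lambda}$. This follows from Taylor's theorem, positivity, and exactness in degree $k-1$. An interval of length at most $2h_0$ needs $O(1/\delta)$ such panels. This settles the case $h\le2h_0$.

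Otherwise, let $\chi$ be the indicator of $[h_0/2,h-h_0/2]$ convolved with $k$ centered uniform densities of width $h_0/k$. Then $0\le\chi\le1$, the support of $\chi$ lies in $J$, and $\chi=1$ on $[h_0,h-h_0]$. Also $|\chi^{(j)}|\le(2k/h_0)^j=(\delta B)^j$ almost everywhere for $j\le k$. So both $\chi f$ and $(1-\chi)f$ have $k$th derivative bounded by $((1+\delta)B)^k$.

Integrate $(1-\chi)f$ by Gauss panels on the two end intervals. Extend $\chi f$ periodically and use the rectangle rule with $m=\lceil(1+\delta)he^sB/(2\pi)\rceil$ nodes. Its Fourier coefficient of index $jm$ is at most $e^{-sk}|j|^{-k}$. The rectangle error is therefore at most $he^{-sk}\sum_{j\ne0}|j|^{-k}\le4he^{-\lambda}$. Taking $f=1$ bounds the sum of the weights. ∎

### A.2 Upper bound in Theorem 3.1(i)

**A graded rule.** Divide $[0,T]$ into $\lceil T/\sqrt\Lambda\rceil$ cells of equal length $h$, so that $1\le h\le\sqrt\Lambda$. For $\mu\ge\Lambda$, call a cell $J$ with left endpoint $v_J$ *active* if $\mu-\gamma v_J\ge\lambda_0$. The active cells form an initial segment of length at most $\min\{T,\mu/\gamma+h\}\le2\mu\tau$.

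Suppose that $[f]_\rho\le C_\delta w$ for $\rho=(1+\delta)R$, and that values of $f$ are supplied with error at most $C_\delta we^{-\mu}$. On an active cell, let $I_J^\mu$ be the result of Lemma A.1 with $\lambda=\mu-\gamma v_J$. On other cells put $I_J^\mu=0$. Write $I^\mu=\sum_JI_J^\mu$. Then
$$\Big|I_J^\mu-\int_Jf\Big|\le C_\delta\frac h\tau e^{-\mu}\ \text{ for all }J,\qquad\Big|I^\mu-\int_0^Tf\Big|\le E(\mu):=C_\delta\mu e^{-\mu}.\tag{4}$$
For inactive cells we used $w\le\tau^{-1}e^{\lambda_0-\mu}$. Their union has $w$-mass at most $e^{\lambda_0-\mu}$.

Set $\mu_0=(1+2\delta)\Lambda$. At this level the active length is at most $2H$. For $v\in J$ we have $\mu_0-\gamma v_J\le\Lambda-\gamma v+3\delta\Lambda$, and $\Omega$ has slope $O(\Lambda^{s-1})$ below $2\Lambda$. By (1), the number of nodes is at most
$$(1+O(\delta))\,\mathcal N+C_\delta\Lambda H/h.\tag{5}$$
The last term is at most $C_\delta\Lambda$ when $T\le\sqrt\Lambda$. Otherwise it is $O_\delta(H\sqrt\Lambda)=o(\mathcal N)$.

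**Deterministic evaluation, or bounded $\tau$.** Query $x$ at these nodes to accuracy $e^{-\mu_0}$. Choose any $y\in\mathcal G$ consistent with the answers, and output $F(y)$ to accuracy $\varepsilon/2$. This is an interpolatory algorithm in the sense of Traub et al. (1988).

By (R1) and (2), the function $f=g_{x,y}(x-y)$ satisfies $[f]_\rho\le C_\delta w$. At each node $|f|\le C_\delta we^{-\mu_0}$, so zero is an admissible supplied value. Thus (4) gives
$$|F(x)-F(y)|\le E(\mu_0)=C_\delta\mu_0e^{-2\delta\Lambda}\tau^\beta\varepsilon.$$
This is $o(\varepsilon)$ if $\beta=0$ or $\tau$ is bounded. Condition (R2) was not used.

**Linear families with $\beta>0$.** We use a standard fact. Let $Z$ be a function on a known finite probability space, with $|Z|\le B$, each value of which is computable with $q$ queries. For $0<e\le B$, its mean can be estimated within $e$, with failure probability $\zeta$, using
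$$O\big(q(B/e)^{1/\beta}\log(2/\zeta)\big)\tag{6}$$
queries. One takes a median of sample means for $\beta=\frac12$, and of amplitude estimates for $\beta=1$ (Brassard et al., 2002, Theorem 12).

We apply (6) in a multilevel scheme (Heinrich, 1998). Let $f=gx$ and $\mu_l=\mu_0+l$, and let $l_*$ be the first index with $E(\mu_{l_*})\le\varepsilon/4$. Then $\mu_{l_*}=O(n)$. Compute $I^{\mu_0}$ in full, at cost (5).

At level $\mu_{l+1}$ there are $K_l\le2\mu_{l+1}\tau/h$ active cells. The difference $I^{\mu_{l+1}}-I^{\mu_l}$ is the mean, over these cells, of $K_l(I_J^{\mu_{l+1}}-I_J^{\mu_l})$. By (4), each of these numbers is $O_\delta(E(\mu_l))$. Each costs $O_\delta(h\mu_l^s)$ queries.

For $l<l_*$, estimate this mean within $\varepsilon/(8(l+1)^2)$, with failure probability $1/(8(l+1)^2)$. The total error is below $\varepsilon/2$ with probability at least $3/4$. The additional cost is at most
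$$C_\delta\sum_{l\ge0}h\mu_l^s\Big(\frac{(l+1)^2E(\mu_l)}\varepsilon\Big)^{1/\beta}\log(l+2)\le C_\delta\Lambda^{s+3}\tau e^{-2\delta\Lambda/\beta}=o(\mathcal N).\qquad∎$$

### A.3 Upper bounds in Theorem 3.1(ii) and (iii)

Let $\mathcal E_r$ be the interior of the ellipse with foci $\pm1$ whose semiaxes sum to $r$. By symmetry, the centered Riemann maps of $\mathcal D$ and $\mathcal E_r$ send $[0,T]$ and $[-1,1]$ to real segments symmetric about zero. The half-length of the second segment varies continuously from $1$ to $0$ as $r$ runs from $1$ to $\infty$. Matching the segments gives a conformal map
$$\varphi:\mathcal D\to\mathcal E_r,\qquad\varphi([0,T])=[-1,1].\tag{7}$$
Here $r=r_T$, because $\mathcal E_r\setminus[-1,1]$ is conformally equivalent to $\{1<|z|<r\}$.

For $s=1$, (R1) and (2) show that $f=g_{x,y}(x-y)$ extends holomorphically to $\mathcal D$. The extension is bounded on compact subsets, uniformly in $x$ and $y$. The $q$-point Gauss rule has error $O_r(Mr^{-2q})$ on functions holomorphic and bounded by $M$ in $\mathcal E_r$ (Trefethen, 2019, Theorem 19.3). As in Hale & Trefethen (2008), apply it to $(f\circ\varphi^{-1})(\varphi^{-1})'$, for any $r<r_T$.

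Query $x$ at the preimages of the Gauss nodes to accuracy $r^{-2q}$, and choose a consistent $y\in\mathcal G$. Then $|F(x)-F(y)|=O_r(r^{-2q})$. Letting $r\uparrow r_T$ proves the upper bound in (ii).

In (iii), bounded $\tau$ is impossible for large $n$, so the family is linear. Approximate $\int gx$ within $\varepsilon/2$ by a finite sum of approximate values of $x$, with nonnegative weights of total $\int g=O(1)$. Then apply (6). ∎

## B LOWER BOUNDS

### B.1 A rank criterion for all three models

The deterministic part of the next lemma is the projection argument of Anonymous (2026, Lemma B.2). The quantum part combines the Fourier-rank viewpoint cited in Section 1 with a count of eigenvalues under many shifts.

**Lemma B.1.** *Let $a\mapsto x_a$ be a linear map from $\mathbb R^D$ to $C([0,T])$. Let $\xi:[0,T]\to\mathbb R^N$ and $g$ be continuous, and let $\theta>0$. Suppose that a linear map $\alpha$ from real symmetric $N\times N$ matrices to $\mathbb R^D$ satisfies*
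$$\|\alpha(M)\|_\infty\le\|M\|_{\rm op},\qquad x_{\alpha(M)}=\xi^\top M\xi,$$
*and that $G:=\int_0^Tg\,\xi\xi^\top\succeq(\theta/N)I$. Let $0<\sigma\le1$. If an algorithm in model $\beta$ makes $q\le(1-\sigma)N$ queries and estimates $\int gx_a$ within $e$ for every $a\in[-1,1]^D$, then*
$$e\ge\frac{\sigma^2\theta}{720D^\beta}.$$

*Proof.* The matrix $S=(\theta/N)^{1/2}G^{-1/2}$ is a contraction. Replacing $\xi$ by $S\xi$ and $\alpha(M)$ by $\alpha(SMS)$, we may assume $G=(\theta/N)I$. Write $\int gx_a=\ell\cdot a$. Extend the algorithm and oracle measurably to all real input values, keeping the query budget. Put
$$\phi(a)=\prod_{j=1}^D\phi_1(a_j),\qquad\phi_1(t)=\cos(\pi t/2)\mathbf 1_{|t|\le1}.$$
Then $\phi^2$ is a probability density on the cube.

**Deterministic algorithms.** Given query points $t_1,\dots,t_q$, let $P$ be the orthogonal projection onto the complement of the vectors $\xi(t_i)$. The vector $f=\alpha(P)$ satisfies
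$$\|f\|_\infty\le1,\qquad x_f(t_i)=0,\qquad\ell\cdot f=\frac\theta N\operatorname{tr}P\ge\sigma\theta.\tag{8}$$
Take the points queried on the zero input. The algorithm cannot distinguish $\pm f$, so $e\ge\sigma\theta$.

**Randomized algorithms.** Fix a seed for which the output $Y(a)$ is within $e$ of $\ell\cdot a$ on a set $E$ with $\int_E\phi^2\ge3/4$. Let $f(a)$ be the vector (8) for the points queried on $x_a$, and put $\Theta_r(a)=a+rf(a)$. The inputs $a$ and $\Theta_r(a)$ have the same transcript.

The map $\Theta_r$ preserves Lebesgue measure. To see this, apply Fubini's theorem to the successive answers, omitting those determined by earlier answers. Once the earlier answers are fixed, the next query is a fixed linear functional of $a$. On each final affine fiber, $\Theta_r$ is a translation within that fiber.

Let $r=1/(7\sqrt D)$, and consider the unit vectors $\phi_\pm=\phi\circ\Theta_{\pm r}$ in $L^2$. For $|t|<1$ and $|u|\le r$,
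$$\phi_1(t+u)\phi_1(t-u)\ge\big(\phi_1(t)^2-\pi^2r^2/4\big)_+.$$
If $|t|+|u|\le1$, this follows from $\cos(X+Z)\cos(X-Z)=\cos^2X-\sin^2Z$. Otherwise $\phi_1(t)\le\pi r/2$, and the right side is zero. Using $\prod_j(1-y_j)_+\ge1-\sum_jy_j$ for $y_j\ge0$, we get
$$\int\phi_+\phi_-\ge\int_{(-1,1)^D}\phi^2\Big(1-\sum_j\frac{\pi^2r^2}{4\phi_1(a_j)^2}\Big)=1-\frac{\pi^2r^2D}2>\frac{\sqrt3}2.$$

Suppose $e<r\sigma\theta$. By (8), the sets $\Theta_r^{-1}E$ and $\Theta_{-r}^{-1}E$ are disjoint. On the first set, $\phi_+^2$ has mass $p\ge3/4$ and $\phi_-^2$ has mass $p'\le1/4$. Cauchy–Schwarz gives
$$\int\phi_+\phi_-\le\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le\frac{\sqrt3}2,$$
a contradiction. Hence $e\ge\sigma\theta/(7\sqrt D)$.

**Quantum algorithms.** Defer all measurements. Let $\psi(a)$ be the final unit state, defined for every $a\in\mathbb R^D$, and let $Y$ be the output observable. We work in the space of state-valued $L^2$ functions of $a$, with the unitary Fourier transform.

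We have $\int\|p\|_1^2|\widehat\phi(p)|^2\,dp\le D\|\nabla\phi\|_2^2=\pi^2D^2/4$. Let $\phi_0$ be the part of $\phi$ with frequencies in $\mathcal B=\{\|p\|_1\le8D\}$. Markov's inequality gives $\|\phi-\phi_0\|_2\le\pi/16$.

Write $x_a(t)=e_t\cdot a$. Expanding the queries expresses $\psi$ as a finite sum of bounded functions, each depending only on some $q$ values $e_{t_1}\cdot a,\dots,e_{t_q}\cdot a$. Multiplication by such a function commutes with the partial Fourier transform orthogonal to these vectors. The Fourier support of $\phi_0\psi$ therefore lies in a finite union
$$\Sigma=\bigcup_{t_1,\dots,t_q}\big(\mathcal B+\operatorname{span}\{e_{t_1},\dots,e_{t_q}\}\big).$$

The adjoint of $\alpha$ satisfies
$$\alpha^*e_t=\xi(t)\xi(t)^\top,\qquad\alpha^*\ell=(\theta/N)I,\qquad\|\alpha^*p\|_{\rm tr}\le\|p\|_1.$$
For $p\in\Sigma$, the matrix $\alpha^*p$ is thus a matrix of rank at most $q$ plus one of trace norm at most $8D$. By Weyl's inequality, its $(q+j)$th singular value is at most $8D/j$. Taking $j=\lceil\sigma N/2\rceil$ shows that at least $\sigma N/2$ of its eigenvalues have modulus at most $16D/(\sigma N)$.

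Set $\omega=40D/(\sigma\theta)$. If $p\in\Sigma+k\omega\ell$, then at least $\sigma N/2$ eigenvalues of $\alpha^*p$ lie within $16D/(\sigma N)$ of $40kD/(\sigma N)$. These intervals are disjoint for distinct integers $k$. Hence each $p$ belongs to at most $2/\sigma$ of the sets $\Sigma+k\omega\ell$.

Let $W$ be the unitary operator of multiplication by $e^{i\omega(\ell\cdot a-Y)}$. Put $K=\lceil8/\sigma\rceil$ and $\overline W=K^{-1}\sum_{k=0}^{K-1}W^k$. Since $Y$ does not depend on $a$, the function $W^k(\phi_0\psi)$ has Fourier support in $\Sigma+k\omega\ell$. The overlap bound and Plancherel's theorem give $\|\overline W(\phi_0\psi)\|^2\le2/(\sigma K)\le1/4$. Since $\|\psi(a)\|=1$ everywhere,
$$\|\overline W(\phi\psi)\|\le\frac12+\frac\pi{16}<0.7.$$

Suppose $e\le\sigma^2\theta/(720D)$. Then $K\omega e\le1/2$. On each eigenspace of $Y$ that gives a correct answer for $a$, the operator $\overline W$ acts as a scalar with real part at least $\cos\frac12$. For $a$ in the cube, these eigenspaces carry probability at least $3/4$. Thus $\|\overline W(\phi\psi)\|\ge\frac{\sqrt3}2\cos\frac12>0.75$, a contradiction. ∎

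### B.2 Trigonometric preliminaries

**Bandwidth.** If a trigonometric polynomial $P$ has angular frequencies at most $\Omega(\lambda)$, with $\lambda\ge0$, then
$$[P]_R\le e^\lambda\|P\|_\infty.\tag{9}$$
This follows from Bernstein's inequality and $((\lambda/s)^k/k!)^s\le e^\lambda$.

**Unit vectors.** For a period $p$, let $\zeta_d(v)\in\mathbb R^{2d+1}$ have entries $1$, $\sqrt2\cos(2\pi jv/p)$, and $\sqrt2\sin(2\pi jv/p)$ for $1\le j\le d$, all divided by $\sqrt{2d+1}$. Then $|\zeta_d|=1$, and the mean of $\zeta_d\zeta_d^\top$ over a period is $I/(2d+1)$.

**Bounded reconstruction.** For $d\ge1$ and $0<\delta\le1$, there is a linear map $V_d$ from $\mathbb R^{3d}$ to trigonometric polynomials of degree at most $(1+\delta)d$ with two properties. It recovers every polynomial of degree at most $d$ from its $3d$ equispaced samples, and
$$\|V_da\|_\infty\le(3/\delta)\|a\|_\infty.\tag{10}$$

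To construct it, let $k=\lceil\delta d\rceil$, and let $\mathcal F_m$ be the Fejér kernel with coefficients $(1-|j|/m)_+$. Take the discrete convolution with the de la Vallée Poussin kernel $((d+k)\mathcal F_{d+k}-d\mathcal F_d)/k$. Its coefficients equal one up to degree $d$, and the discrete mean is exact below degree $3d$. This gives reproduction. Positivity of the Fejér kernels bounds the norm by $(2d+k)/k\le3/\delta$.

### B.3 Lower bound in Theorem 3.1(i)

**Windows.** Let $m=1$ if $\gamma T\le\delta\Lambda$, and $m=1/\delta$ otherwise. Put
$$h=H/m,\qquad p=(1-\delta)h,\qquad I_i=[ih-p,ih],\qquad\lambda_i=(1-\delta)\Lambda-\gamma ih.$$
In both cases $\gamma h\le\delta\Lambda$ and $h\ge\delta\tau$. Keep only the indices $1\le i\le m$ with $\lambda_i\ge3\delta\Lambda$. The index $1$ is kept.

If $m=1$, let $\chi_1\equiv1$. Otherwise let $\chi_i$ be the indicator of $I_i$ convolved with the standard Gaussian density. In that case $H\ge\delta\Lambda$, so the gaps between the intervals are at least $\delta^3\Lambda$, and $\chi_i(v)\le e^{-\operatorname{dist}(v,I_i)^2/2}$. With $\iota=e^{-\delta^6\Lambda^2/4}$, we have for $j\ne i$
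$$\chi_i\ge\tfrac13\ \text{ and }\ \chi_j\le\iota\ \text{ on }I_i,\qquad\langle\chi_i^2\rangle_R\le2e^4,\qquad\langle\chi_i\chi_j\rangle_R\le2e^4\iota.\tag{11}$$
For the last two bounds, use $\chi_i\chi_j\le\iota$ on $\mathbb R$, the inequality $|\chi_i(z)|\le e^{(\operatorname{Im}z)^2/2}\chi_i(\operatorname{Re}z)$, and Cauchy's estimate on disks of radius $2$.

**The input family.** Use period $p$ throughout, and put
$$d_i=\Big\lfloor\frac{(1-\delta)p\,\Omega(\lambda_i)}{4\pi}\Big\rfloor,\qquad N_i=2d_i+1,\qquad N=\sum_iN_i.$$
On $[(i-1)h,ih]$ we have $\Lambda-\gamma v\le\lambda_i+2\delta\Lambda$. So $\Omega(\Lambda-\gamma v)$ is at most $\Omega(\lambda_i)+O(\delta)\Lambda^s$ on a kept block, and is $O(\delta)\Lambda^s$ on a discarded block. By (1),
$$(1-O(\delta))\,\mathcal N\le N\le C_\delta\tau\Lambda^{s+1}.\tag{12}$$

For $a=(a_{ij})$ with $a_{ij}\in\mathbb R^{3(d_i+d_j)}$, define
$$x_a=c_0\sum_{i,j}e^{-(\lambda_i+\lambda_j)/2}\chi_i\chi_j\,V_{d_i+d_j}a_{ij},\qquad\xi=\big(\sqrt{c_0}\,e^{-\lambda_i/2}\chi_i\zeta_{d_i}\big)_i.$$
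There are $D\le3N/\delta$ parameters.

The polynomial in the $(i,i)$ term has frequencies at most $\Omega(\lambda_i)$. The others have frequencies at most $\Omega(\Lambda)$. For $\|a\|_\infty\le1$, estimates (2) and (9)–(11) give $[x_a]_R\le c_0C_\delta(1+e^\Lambda\iota)$. Hence a small $c_0=c_0(\delta)$ puts all these inputs in $\mathcal G$.

For a symmetric matrix $M$ with blocks $M_{ij}$, let $\alpha(M)_{ij}$ list the equispaced samples of $\zeta_{d_i}^\top M_{ij}\zeta_{d_j}$. These samples are bounded by $\|M\|_{\rm op}$. Reproduction gives $x_{\alpha(M)}=\xi^\top M\xi$.

**The Gram matrix.** Each $I_i$ is a full period. By (11) and $(X+Z)^2\ge X^2/2-Z^2$, every block vector $z=(z_j)$ satisfies
$$\int_{I_i}(z\cdot\xi)^2\ge c_0p\Big(\frac{e^{-\lambda_i}|z_i|^2}{18N_i}-m\iota^2\sum_j\frac{|z_j|^2}{N_j}\Big).$$
We have $g\ge0$ everywhere and $g\ge c\tau^{-1}e^{-\gamma ih}$ on $I_i$. Multiplying by this bound and summing over $i$ gives
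$$z^\top Gz\ge\frac{cc_0p}\tau\Big(\frac{e^{-(1-\delta)\Lambda}}{18}-m^2\iota^2\Big)\sum_j\frac{|z_j|^2}{N_j}.$$
Lemma B.1 therefore applies with $\theta=c_\delta e^{-(1-\delta)\Lambda}$.

**Removing the nonlinearity.** If the family is not linear, then $\tau$ is bounded, so $\varepsilon=\Theta(e^{-\Lambda})$. For $\|a\|_\infty\le1$,
$$\|x_a\|_\infty\le C_\delta e^{-3\delta\Lambda},\qquad\int_0^Tw|x_a|\le C_\delta\Lambda e^{-(1-2\delta)\Lambda}.$$
The first bound uses $\lambda_i\ge3\delta\Lambda$. For the second, off-diagonal terms contribute $O_\delta(\iota)$, and
$$\int_0^Tw\chi_i^2\le2(h/\tau)e^{-\gamma(i-1)h}\le2\Lambda e^{-\gamma(i-1)h}.$$
This is immediate for $m=1$. Otherwise it follows from $\int_{\mathbb R}e^{-\gamma v}\chi_i=e^{\gamma^2/2}\int_{I_i}e^{-\gamma v}$. Now (R2) gives
$$\Big|F(x_a)-\int gx_a\Big|\le C_\delta\Lambda e^{-(1+\delta)\Lambda}\le\varepsilon.$$

**Conclusion.** In every case, an evaluator for $F$ estimates $\int gx_a$ within $2\varepsilon$. If it used at most $(1-\delta)N$ queries, Lemma B.1 and (12) would give
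$$2\varepsilon\ge c_\delta e^{-(1-\delta)\Lambda}(\tau\Lambda^{s+1})^{-\beta}=c_\delta\,\varepsilon\,e^{\delta\Lambda}\Lambda^{-\beta(s+1)}.$$
This fails for large $\Lambda$. Hence $Q_F^\beta>(1-\delta)N\ge(1-O(\delta))\mathcal N$. ∎

### B.4 Lower bounds in Theorem 3.1(ii) and (iii)

**Part (ii).** Let $N=\lfloor(1-\delta)L/(2\log r_T)\rfloor$, so that $r_T^{-2N}=\Theta(\varepsilon^{1-\delta})$. With $\varphi$ from (7) and the Legendre polynomials $P_j$, put
$$\xi_j=N^{-1}r_T^{-N}P_j\circ\varphi\quad(0\le j<N),\qquad x_a=\sum_{i,j}a_{ij}\xi_i\xi_j.$$
Here $D=N^2$, and $\alpha(M)$ lists the entries of $M$.

Since $|P_j|\le1$ on $[-1,1]$, Bernstein's lemma gives $|P_j|\le r_T^j$ on $\mathcal E_{r_T}$. For $a$ in the cube, $|x_a|\le1$ on $\mathcal D$, so $x_a\in\mathcal G$ by Cauchy's estimate. On $[0,T]$ we have $|x_a|\le r_T^{-2N}$. The remainder in (R2) is thus $O(\varepsilon^{2-2\delta})$, which is below $\varepsilon$.

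Orthogonality, the bound $\int_{-1}^1P_j^2\ge1/N$, and boundedness of $\varphi'$ on $[0,T]$ give $G\succeq cN^{-3}r_T^{-2N}I$. With at most $(1-\delta)N$ queries, Lemma B.1 would give $2\varepsilon\ge c_\delta N^{-4}\varepsilon^{1-\delta}$. This is false for large $n$. Now let $\delta\to0$.

**Part (iii).** The family is linear, and $\varepsilon^{-1/\beta}\le e^{\Lambda_0/\beta}\tau$. Take period $\tau/2$ and $d=\lceil c_1\varepsilon^{-1/\beta}\rceil$, with $0<c_1\le1$. Using $\delta=1$ in (10), put $x_a=c_0V_{2d}a$ and $\xi=\sqrt{c_0}\,\zeta_d$. Let $\alpha(M)$ list the samples of $\zeta_d^\top M\zeta_d$. Then $N=2d+1$ and $D=6d$.

All frequencies are at most $16\pi d/\tau=O_{\Lambda_0}(1)$. By (9), a constant $c_0$ independent of $c_1$ puts the cube in $\mathcal G$. Integrating over $[\tau/2,\tau]$, where $w\ge1/(e\tau)$, gives $\theta\ge c\,c_0$. By Lemma B.1 with $\sigma=1/2$, an algorithm with $d$ queries has error at least $c_2d^{-\beta}$, where $c_2$ is independent of $c_1$. This exceeds $\varepsilon$ when $c_1$ is small and $n$ is large. ∎

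## C SELECTIVE DYNAMICS AND ATTENTION

### C.1 Proof of Theorem 4.1

Suppose $z'=Az+b$ with smooth coefficients, and let $\rho\ge1$. In the notation of Appendix A.1, put $m_k=\max\{\langle b\rangle_\rho,z_0,\dots,z_k\}$. Differentiating the equation gives
$$z_{k+1}\le\frac{(1+\langle A\rangle_\rho)\,m_k}{k+1}.$$
Since $\prod_{k\ge1}\max\{1,X/k\}\le e^X$, we obtain the pointwise bound
$$[z]_\rho\le e^{1+\langle A\rangle_\rho}\max\{\|z\|,\langle b\rangle_\rho\}.\tag{13}$$

Let $A[x,y]$ and $b[x,y]$ be the divided differences of $A$ and $b$, which are entire in two variables. Subtracting the equations for inputs $x$ and $y$ gives, in forward time,
$$F(x)-F(y)=\int_0^Tz(u)^\top\big(A[x,y]h_y+b[x,y]\big)(u)\,(x-y)(u)\,du,\qquad z(u)=\Phi_x(T,u)^\top\mathbf c.$$

Stability bounds $h_y$ uniformly. By (3) and (13), $[h_y]_\rho\le C_\rho$ for every $\rho>R$. The last inequality in (2) then bounds $\langle h_y\rangle_\rho$ for every $\rho>R$.

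The vector $z$ solves $z'=-A(x)^\top z$, and $\|z(u)\|\le K\|\mathbf c\|e^{-\gamma(T-u)}$. So (13) gives $[z]_\rho(u)\le C_\rho e^{-\gamma(T-u)}$. Since $1\le\tau\le1/\gamma$, estimates (2) and (3) prove (R1). The nonadaptive evaluators in Appendices A.2 and A.3 require only (R1) and bounded $\tau$. This proves the first assertion.

Now assume $b(0)=0$. Then $\|h_x\|_\infty\le C\|x\|_\infty$, so
$$h_x'=A(0)h_x+b'(0)x+r_x,\qquad\|r_x(u)\|\le C\|x\|_\infty|x(u)|.$$
Stability at the zero input gives $\|e^{vA(0)}\|\le Ke^{-\gamma v}$. Variation of constants yields (R2) with $g(v)=\mathbf c^\top e^{vA(0)}b'(0)$. ∎

### C.2 Proof of Corollary 3.2

For $\mathsf U$, for $\mathsf S_0$, and for $\mathsf S_\gamma$ with $T\ge1/\gamma$, the kernel is $w$ itself, and $[w]_\rho\le w$.

The logits of $\mathsf A_*$ lie in $[1/4,9/4]$, so its kernel is at least $e^{-2}/T$. This kernel is entire and is $O(1/T)$ on $|\operatorname{Im}v|\le1$. Cauchy's estimate gives (R1).

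The operator $\mathsf S_{\rm sel}$ satisfies both hypotheses of Theorem 4.1 with $\gamma=K=1$. Evaluating $\mathcal N$ gives Table 1.

For the order formula, note that $2^{n/\beta}/T=e^{\Lambda/\beta}$. When $\Lambda$ exceeds a large constant, the displayed minimum has order $T\Lambda^s$, and Theorem 3.1(i) applies. Otherwise it has order $2^{n/\beta}$, and Theorem 3.1(iii) applies. ∎

### C.3 Proof of Proposition 4.2

**Upper bounds.** One query gives $z\in[-1,1]$ within $c\varepsilon$ of $x(0)$. Replacing $x(0)$ by $z$ changes the output by at most $|\kappa|c\varepsilon$. Indeed, the derivative in $z$ is $\kappa$ times a variance of $x$.

By (2), the integrands $T^{-1}e^{\kappa zx}x$ and $T^{-1}e^{\kappa zx}$ satisfy $[f]_\rho\le C_\rho w$, uniformly in $z$. The second integral is at least $e^{-|\kappa|}$. It therefore suffices to estimate each integral within $c\varepsilon$, with failure probability $1/8$, for a small constant $c$.

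In Appendix A.2, the two integrals share all nodes counted in (5). The stricter tolerances multiply only the negligible correction cost by a constant. For part (iii), apply (6) to a fine Riemann sum for each integral.

**Lower bounds.** Let $\nu(v)=(1-e^{-v})/e$. Then $\langle\nu\rangle_R\le1$ and $\nu(0)=0$. For $x\in\mathcal G$, (2) gives $\nu x\in\mathcal G$, and
$$F(\nu x)=\frac1T\int_0^T\nu x.$$
A query to $\nu x$ is simulated by one exact query to $x$. So it suffices to bound the cost of the linear functional with kernel $g=\nu/T\ge0$.

Appendix B.3 uses $g\ge cw$ only at lags $v\ge\delta^2$, and it allows $c$ to depend on $\delta$. The proof of part (iii) uses this bound only at lags $v\ge1/2$. Both proofs therefore apply to this kernel. ∎
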